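\documentclass[12pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\Liploc}{\Lip_{\mathrm{loc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
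\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp exponents for manifold turnpikes of gradient-like port-Hamiltonian descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipativity arguments show that energy-optimal trajectories of port-Hamiltonian systems spend time $O(\eps^{-2})$ at distance more than $\eps$ from the turnpike manifold.
It is determined how far this bound can be improved for a class of fully actuated descriptor systems with a coercive Hamiltonian and gradient-like dynamics on the $s$-dimensional turnpike.
The bound improves to $o(\eps^{-2})$ for all $C^k$ Hamiltonians, $k\geq2$, if and only if $k\geq s$, which is the threshold of the Morse--Sard theorem.
If the Hamiltonian has H\"older smoothness $\kappa\geq2$ and one endpoint is a critical point, the best possible exponent is $\min\{2,1+(s-1)/(\kappa-1)\}$.
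Its optimality is shown with fixed endpoints, for systems whose only nonlinearity is the Hamiltonian.
\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{rate} in turnpike theorems.
A measure turnpike theorem bounds the time that optimal trajectories spend outside the $\eps$-neighborhood of some set, uniformly in the time horizon~$T$.
We call this time the \emph{exit time}.
Its growth as $\eps\to0$ tells us how closely the turnpike is followed: an exit time of order $\eps^{-\gamma}$ corresponds to a typical distance of order $T^{-1/\gamma}$.
For hyperbolic steady states, the distance decays exponentially~\cite{TreZ15}.
If the state has to travel along the turnpike, distances of order $1/T$ occur~\cite{Tre23}.
Polynomial estimates were recently obtained for a class of infinite-dimensional linear systems~\cite{ZuyT26}.

For port-Hamiltonian systems under minimal energy supply, the natural turnpike is the set $\MM$ on which no energy is dissipated.
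Turnpike theorems of this kind were proven for linear systems in~\cite{SchPF21,FauMP22} and for thermodynamic systems in~\cite{MasPS22}.
Karsai~\cite{Kar23} treated nonlinear descriptor systems, using the notion of manifold turnpikes from~\cite{FauFO22}.
His argument bounds the squared distance to $\MM$ by the dissipated power and therefore yields the exit time $O(\eps^{-2})$.
Stronger turnpike properties are left there as an open topic.

If the linearized dynamics are not controllable, it is not hard to attain the exponent $2$, see Example~\ref{ex:degenerate}.
One might hope that good controllability restores the exponent $1$ suggested by~\cite{Tre23}.
We therefore consider a class of systems in which every motion of the differential variables can be realized, $\MM$ is an $s$-dimensional subspace, and the Hamiltonian $\HH$ is coercive and strictly monotone along the non-stationary motions inside $\MM$ (Assumption~\ref{as:main}).
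For this class, we show the following.
\begin{enumerate}[(a)]
\item If $\HH$ is of class $C^k$ with $k\geq\max\{2,s\}$, the exit time is $o(\eps^{-2})$ (Theorem~\ref{thm:sard}).
For arbitrary endpoints in a compact set, no better bound holds, even for $C^\infty$ Hamiltonians (Example~\ref{ex:wait}).
\item If $2\leq k<s$, the bound $O(\eps^{-2})$ is attained.
For one $C^k$ Hamiltonian and two fixed critical points as endpoints, all optimal trajectories keep a distance of order $T^{-1/2}$ from $\MM$ during a fixed fraction of every long horizon (Theorem~\ref{thm:whitney}).
\item If $\HH$ has H\"older smoothness $\kappa\geq2$ and one endpoint is a critical point of $\HH$, the exit time is $O(\eps^{-\gamma})$ with
\begin{equation}\label{eq:gamma}
\gamma=\gamma(s,\kappa):=\min\Big\{2,~1+\frac{s-1}{\kappa-1}\Big\},
\end{equation}
and this exponent is optimal for all $s$ and $\kappa$ (Corollary~\ref{cor:main}).
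\end{enumerate}
In our examples, the map that defines $\MM$ is linear.
Hence the rate cannot be improved by strengthening the smoothness assumptions that~\cite{Kar23} places on this map.

The methods come from the study of critical values.
The threshold $k\geq s$ is that of Morse's theorem~\cite{Mor39}.
Below it, Whitney~\cite{Whi35} found functions that are not constant on an arc of critical points, see also~\cite{Nor89}, and our construction is a descendant of his.
The idea of covering near-critical points by semialgebraic sets is due to Yomdin~\cite{Yom83,YomC04}.
His estimate for near-critical values already bounds the time that an uncontrolled gradient flow spends at gradients larger than $\eps$ by $O(\eps^{-\gamma})$.
Prescribing a curve as a gradient line is also a known device, see, e.g.,~\cite{Gru24}.
In the calculus of variations, the closest works are those on the Mather quotient~\cite{Mat04,FatFR09}, where Whitney-type examples and Sard-type theorems are used to study minimal actions in the limit of infinite time.
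What we add are an estimate for minimizers on a prescribed finite horizon, along which $\HH$ need not be monotone, and Hamiltonians that force all minimizers to follow long near-critical curves.
To our knowledge, a dependence of turnpike rates on smoothness and dimension as in~\eqref{eq:gamma} has not been observed before.

The paper is organized as follows.
Section~\ref{sec:prelim} introduces the system class, and Section~\ref{sec:upper} contains the upper bounds.
In Section~\ref{sec:peano}, we construct functions with long gradient lines.
They are used in Section~\ref{sec:lower} to prove the lower bounds, which are the main results.
Section~\ref{sec:examples} illustrates the role of two hypotheses, and Section~\ref{sec:conclusion} lists open questions.

\subsubsection*{Notation}
We write $\norm{\cdot}$ and $\dist$ for the Euclidean norm and distance, $\dist_\infty$ for the distance in the maximum norm, and $\lambda$ for the Lebesgue measure.
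Given a real number $\kappa\geq2$, let $k$ be the integer with $k<\kappa\leq k+1$.
As in~\cite{Ste70}, $\Lip(\kappa)$ is the Banach space of functions on $\RR^s$ whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ are H\"older continuous with exponent $\kappa-k$.
Its norm is $\norm{\cdot}_\kappa$, and its local version is $\Liploc(\kappa)$.
Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.
We fix a smooth function $\chi\colon\RR\to[0,1]$ with $\chi=1$ on $(-\infty,\frac18]$, $\chi=0$ on $[\frac14,\infty)$ and $\chi'<0$ in between.

\section{Preliminaries and problem setting}\label{sec:prelim}

We consider port-Hamiltonian descriptor systems $E\dot x=(J-R)\eta(x)+Bu$, $y=B\tp\eta(x)$, with state $x=(q,w)\in\RR^s\times\RR^s$, input $u\in\RR^s$ and
\begin{equation}\label{eq:ph}
\begin{gathered}
E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad
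R=\begin{bmatrix}0&0\\0&I\end{bmatrix},\quad
\eta(x)=\begin{bmatrix}\nabla\HH(q)\\ w\end{bmatrix},\\
J=-J\tp=\begin{bmatrix}J_{11}&J_{12}\\-J_{12}\tp&J_{22}\end{bmatrix},\quad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix}.
\end{gathered}
\tag{\textsf{pH}}
\end{equation}
The matrices $J$ and $B$ may depend continuously on $q$.
If $B_2$ is invertible, the algebraic equation can be solved for $u$, and we obtain
\begin{equation}\label{eq:reduced}
\dot q=A(q)\nabla\HH(q)+G(q)w,
\end{equation}
where $A:=J_{11}+B_1B_2^{-1}J_{12}\tp$ and $G:=J_{12}+B_1B_2^{-1}(I-J_{22})$.

\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}[({H}1)]
\item The matrices $B_2(q)$ and $G(q)$ are invertible, and $A$, $G$ and $G^{-1}$ are bounded.
\item One of the matrices $\pm(A+A\tp)$ is positive definite, uniformly in $q$.
\item We have $0\leq\HH\in\Liploc(2)$ and $\HH(q)\to\infty$ as $\norm q\to\infty$.
\end{enumerate}
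\end{assumption}

We refer to (H1) as \emph{full actuation} and call the dynamics \emph{gradient-like} if (H2) holds.
By (H1), trajectories with $u\in L^2$ correspond one-to-one to curves $q\in H^1(0,T;\RR^s)$.
Among these trajectories, we consider the problem
\begin{equation}\label{eq:ocp}
\min\int_0^Ty\tp u\dt\quad\text{subject to~\eqref{eq:ph} and}\quad q(0)=q^0,\quad q(T)=q^1,
\tag{$\text{OCP}_T$}
\end{equation}
where $q^0,q^1$ lie in a compact set $K\subseteq\RR^s$.
Boundary values are imposed on the differential variable only, see Remark~\ref{rem:boundary}.
The energy balance reads
\begin{equation}\label{eq:balance}
\int_0^Ty\tp u\dt=\HH(q^1)-\HH(q^0)+\int_0^T\norm w^2\dt.
\end{equation}
The map $f(x)=R^{1/2}\eta(x)=(0,w)$ is linear, its zero locus is $\MM=\RR^s\times\{0\}$, and $\dist(x,\MM)=\norm w$.
Thus the assumptions (A1)--(A4) of~\cite{Kar23} hold globally, and the controllability assumptions (A5) and (A6) follow from (H1).

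\begin{definition}[exit time]
For an optimal trajectory $x^*$ of~\eqref{eq:ocp}, we set
\[
\tau(\eps;x^*):=\lambda\big(\{t\in[0,T]\mid\dist(x^*(t),\MM)>\eps\}\big).
\]
The supremum over all $T>0$, all $q^0,q^1\in K$ and all optimal $x^*$ is denoted by $\tau_K(\eps)$.
\end{definition}

In other words, $\tau_K(\eps)$ is the best constant in the manifold turnpike property.
Horizons $T<1$ play no role in our estimates, since $\tau(\eps;x^*)\leq T$.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[(i)]
\item Problem~\eqref{eq:ocp} has a solution. The optimal curves are the minimizers of $\int_0^TL(q,\dot q)\dt$ for a function $L$ with
\begin{equation}\label{eq:L}
L(q,\dot q)\asymp\norm{\dot q}^2+\norm{\nabla\HH(q)}^2\asymp\norm{\eta(x)}^2.
\end{equation}
\item There are a constant $C$ and a closed ball $\Omega$ such that all optimal curves with $T\geq1$ and endpoints in $K$ stay in $\Omega$ and satisfy $\int_0^TL\dt\leq C$.
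In particular, $\tau_K(\eps)\leq C\eps^{-2}$ for $\eps\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L:=\norm w^2+\theta\,\nabla\HH\tp\dot q$ for a constant $\theta$.
By~\eqref{eq:balance}, the integral of $L$ differs from the cost by a number that depends only on the endpoints.
By~\eqref{eq:reduced},
\[
L=\norm w^2+\theta\,\nabla\HH\tp A\nabla\HH+\theta\,\nabla\HH\tp Gw.
\]
If $\theta\neq0$ is small and has the sign given by (H2), Young's inequality yields $L\asymp\norm{\eta}^2$.
Together with (H1), this is~\eqref{eq:L}.
A minimizing sequence is therefore bounded in $H^1$, and a subsequence converges weakly and uniformly.
The corresponding functions $w$ converge weakly in $L^2$, so the limit is optimal by~\eqref{eq:balance}.

For (ii), we compare with the curve that moves linearly to a minimizer of $\HH$ in time $\frac12$, rests there, and moves linearly to $q^1$ in time $\frac12$.
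This gives $\int_0^TL\dt\leq C$.
Since $|\ddt\HH(q)|\leq CL$, optimal curves stay in a fixed sublevel set of $\HH$.
The last claim is Chebyshev's inequality.
\end{proof}

For the lower bounds, we use the constant matrices $J_{11}=J_{22}=0$ and $J_{12}=B_1=B_2=I$.
Then $A=I$ and $G=2I$, so (H1) and (H2) hold, and the system reads
\begin{equation}\label{eq:model}
\dot q=u+w,\qquad\nabla\HH(q)=u-w,\qquad y=u.
\tag{\textsf{pH-0}}
\end{equation}
It describes a nonlinear capacitor that receives the wave $u$ and reflects the wave $w$ into a matched resistor.
Here $\dot q=-\nabla\HH(q)+2u$, and the supplied power is
\begin{equation}\label{eq:power}
y\tp u=\norm u^2=\tfrac14\big(\norm{\dot q}^2+\norm{\nabla\HH(q)}^2\big)+\tfrac12\ddt\HH(q).
\end{equation}

\begin{remark}\label{rem:boundary}
Since $\norm{\nabla\HH}^2$ is locally Lipschitz, taking first variations in~\eqref{eq:power} shows that $\norm{\ddot q^*}\leq C$ for optimal curves of~\eqref{eq:model} with $T\geq1$.
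With Lemma~\ref{lem:basic}, it follows that $x^*$ and $u^*$ are continuous and bounded uniformly in $T\geq1$.
They remain optimal if the whole state is fixed to the values $x^*(0)$ and $x^*(T)$, and these values lie in a compact set.
Hence our lower bounds also apply to the turnpike constant in the formulation of~\cite{Kar23}.
\end{remark}

\section{Near-critical sets and upper bounds}\label{sec:upper}

This section shows that optimal curves cannot be too long in the region where $\nabla\HH$ is small.
We use the following fact from real algebraic geometry.

\begin{proposition}[{\cite[Chapter~4]{YomC04}}]\label{prop:semialg}
Let $\mathcal B\subseteq\RR^s$ be a closed ball of radius $\rho$ and let $p$ be a polynomial.
The set $\{q\in\mathcal B\mid p(q)\leq0\}$ has at most $C$ connected components, and any two points of a component are joined within it by a curve of length at most $C\rho$.
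The constant depends only on $s$ and the degree of $p$.
\end{proposition}

Let Assumption~\ref{as:main} hold and fix a degree $d$.
We call $\rho\in(0,1]$ \emph{admissible} for $\eps\in(0,1]$ if on every closed ball of radius $\rho$ with center in $\Omega$ there is a polynomial map $P$ of degree at most $d$ with $\norm{\nabla\HH-P}\leq\eps$.
For an optimal trajectory $x^*=(q^*,w^*)$, we define
\[
r:=\min_{t\in[0,T]}\dist\big(q^*(t),\{\nabla\HH=0\}\big),\qquad
S_\eps:=\{t\mid\eps/2<\norm{\eta(x^*(t))}\leq\eps\}.
\]

\begin{lemma}\label{lem:shortcut}
If $T\geq1$ and $\rho$ is admissible for $\eps$, then
\[
\lambda(S_\eps)\leq C\big(\rho^{1-s}\eps^{-1}+r^2\eps^{-2}\big),
\]
where $C$ depends only on the system, $K$ and $d$.
\end{lemma}

\begin{proof}
Cover $\Omega$ by at most $C\rho^{-s}$ balls of radius $\rho$ with centers in $\Omega$.
In each ball, take the components of $\{\norm P\leq2\eps\}$, and call them \emph{cells}.
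By Proposition~\ref{prop:semialg}, there are at most $C\rho^{-s}$ cells.
They are compact, they cover $q^*(S_\eps)$, and $\norm{\nabla\HH}\leq3\eps$ on each of them.

Let $t_*$ be a time at which the minimum $r$ is attained.
In $[0,t_*]$, take the first time at which $q^*$ lies in a cell, and the last time at which it lies in that same cell.
Record the interval between these times, discard the cell, and repeat the procedure from the end of the interval.
Do the same in $[t_*,T]$, starting again with all cells.
We obtain at most $C\rho^{-s}$ non-overlapping closed intervals that cover $S_\eps$.
None of them contains $t_*$ in its interior, and $q^*$ maps the two ends of each interval into one cell.

Call an interval \emph{long} if its length exceeds $\rho/\eps$, and let $\Theta$ be the sum of the excesses.
If $\Theta<2$, then $\lambda(S_\eps)\leq C\rho^{1-s}\eps^{-1}+2$, which implies the claim.
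Otherwise, we build a competitor.
On each long interval, we replace $q^*$ by a curve of length at most $C\rho$ inside the cell, traversed at constant speed in time $\rho/\eps$.
By~\eqref{eq:L}, the integral of $L$ over this curve is at most $C\rho\eps$.
The saved time $\Theta$ is spent on a detour from $q^*(t_*)$: we move linearly to a nearest critical point in time $1$, rest for time $\Theta-2$, and return in time~$1$.
The detour stays in a fixed ball, on which $\nabla\HH$ is Lipschitz, and thus contributes at most $Cr^2$.

The competitor has the same endpoints and duration as $q^*$, and the remaining parts of $q^*$ are only shifted in time.
By optimality, the integral of $L(q^*,\dot q^*)$ over all long intervals is at most $C(\rho^{1-s}\eps+r^2)$.
The claim follows, since $L\geq c\eps^2$ on $S_\eps$ and the other intervals have total length at most $C\rho^{1-s}\eps^{-1}$.
\end{proof}

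Suppose that $\rho(\eps)$ is admissible for each $\eps\in(0,1]$.
We have $\dist(x,\MM)\leq\norm{\eta(x)}$, and by Lemma~\ref{lem:basic} the set $\{\norm{\eta(x^*)}>1\}$ has measure at most $C$.
Summing Lemma~\ref{lem:shortcut} over dyadic levels gives
\begin{equation}\label{eq:dyadic}
\tau(\eps;x^*)\leq C+Cr^2\eps^{-2}+C\sum_{j\geq0,~2^{-j}>\eps}2^j\rho(2^{-j})^{1-s}.
\end{equation}

\begin{theorem}[improved exponent]\label{thm:upper}
Let Assumption~\ref{as:main} hold with $\HH\in\Liploc(\kappa)$, $\kappa\geq2$, and let $\gamma$ be given by~\eqref{eq:gamma}.
There is a constant $C$ such that all optimal trajectories with endpoints in $K$ satisfy
\[
\tau(\eps;x^*)\leq C\big(\eps^{-\gamma}+r^2\eps^{-2}\big)\quad\text{for all }T>0\text{ and }\eps\in(0,1].
\]
In particular, $\tau(\eps;x^*)\leq C\eps^{-\gamma}$ if $q^0$ or $q^1$ is a critical point of $\HH$.
\end{theorem}

\begin{proof}
By Taylor's theorem, $\rho(\eps)=c\eps^{1/(\kappa-1)}$ is admissible with $d=k-1$.
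The sum in~\eqref{eq:dyadic} is then at most $C\eps^{-1-(s-1)/(\kappa-1)}$.
This proves the claim for $\kappa\geq s$.
For $\kappa<s$, it is contained in Lemma~\ref{lem:basic}.
\end{proof}

\begin{theorem}[Morse--Sard regime]\label{thm:sard}
Let Assumption~\ref{as:main} hold and let $\HH$ be of class $C^{\max\{2,s\}}$.
Then $\eps^2\tau_K(\eps)\to0$ as $\eps\to0$ for every compact set $K$.
\end{theorem}

\begin{proof}
There are admissible radii with $\eps\rho(\eps)^{1-s}\to0$.
For $s=1$, any admissible radii will do.
For $s\geq2$, this holds because $\nabla\HH$ differs from its Taylor polynomial of degree $s-1$ by $o(\rho^{s-1})$ on balls of radius $\rho$, uniformly for centers in $\Omega$.
Hence~\eqref{eq:dyadic} gives $\eps^2\tau(\eps;x^*)\leq o(1)+Cr^2$, uniformly in $x^*$.

For $T\geq1$, Lemma~\ref{lem:basic} shows that $\min_t\norm{\nabla\HH(q^*(t))}^2\leq C/T$.
Since $\Omega$ is compact, for each $\delta>0$ there is $T_\delta$ such that $r\leq\delta$ whenever $T\geq T_\delta$.
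For shorter horizons, $\tau(\eps;x^*)\leq T_\delta$.
Thus $\limsup_{\eps\to0}\eps^2\tau_K(\eps)\leq C\delta^2$ for all $\delta>0$.
\end{proof}

\section{Peano curves as gradient lines}\label{sec:peano}

The goal of this section is Proposition~\ref{prop:F}, which provides functions in $\Lip(\kappa)$ whose gradient lines visit all cubes of a generation in a Cantor construction.
We fix $s\geq1$, $\kappa\geq2$ and a depth $N\in\{2,3,\dots\}$.
If $\kappa<s$, and hence $s\geq3$, we also allow $N=\infty$.
All constants in this section depend only on $s$ and $\kappa$.

Define
\[
\vartheta:=3^{-s/\kappa},\qquad
b:=\Big(\sum_{j=1}^N(3\vartheta)^j\Big)^{-1},\qquad
g_n:=b\vartheta^n,\qquad
\ell_n:=2\sum_{j=n+1}^N3^{j-n-1}g_j.
\]
Then $b\leq C$, $g_1\leq\frac13$, $\ell_0=\frac23$ and $\ell_{n-1}=3\ell_n+2g_n$, as well as
\begin{equation}\label{eq:mass}
3^{sn}g_n^\kappa=b^\kappa.
\end{equation}
Starting from $[0,\frac23]$, we split each interval of generation $n-1$ into three closed intervals of generation $n$ and length $\ell_n$, separated by two gaps of length $g_n$.
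Distinct intervals of generation $n$ have distance at least $g_n$.
A product of $s$ such intervals is a \emph{cube} of generation~$n$.
Two cubes are \emph{adjacent} if they differ in exactly one factor and these two intervals are neighbors.
We number the cubes as Peano did~\cite{Pea90}, and set $m_n:=3^{sn}-1$.

\begin{lemma}\label{lem:peano}
The cubes of each generation $n$ can be numbered $Q_{n,0},\dots,Q_{n,m_n}$ such that consecutive cubes are adjacent, $0\in Q_{n,0}$, $(\frac23,\dots,\frac23)\in Q_{n,m_n}$, and $Q_{n,i}\subseteq Q_{j,\lfloor3^{s(j-n)}i\rfloor}$ for $j\leq n$.
\end{lemma}

\begin{proof}
A cube is described by digits $a_1,\dots,a_{sn}\in\{0,1,2\}$, where $a_{s(j-1)+\mu}$ selects the subinterval in coordinate $\mu$ at step $j$.
Let $i$ have the ternary expansion $t_1\dots t_{sn}$.
Put $a_l:=t_l$ if the sum of all $t_{l'}$ with $l'<l$ and $l'\not\equiv l\pmod s$ is even, and $a_l:=2-t_l$ otherwise.
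This is a bijection with the stated inclusions.
From $i$ to $i+1$, one digit $t_l$ increases by one and all later digits change from $2$ to $0$.
At later positions $l''\not\equiv l$, the parity changes as well, so $a_{l''}$ is unchanged.
At the positions $l,l+s,\dots$, the parities agree and do not change.
Hence the ternary number formed by the digits of this coordinate changes by $\pm1$.
\end{proof}

For $n\geq1$, the \emph{links} of generation $n$ are the boxes
\[
X_{n,i}:=\conv(Q_{n,i-1}\cup Q_{n,i}),\qquad1\leq i\leq m_n,
\]
together with $X_{n,0}:=Q_{n,0}-[0,\infty)e_s$ and $X_{n,m_n+1}:=Q_{n,m_n}+[0,\infty)e_s$.
Here $e_s$ is the last unit vector, whose direction we call \emph{vertical}.
The union of the bounded links is denoted by $U_n$.

\begin{lemma}\label{lem:links}\leavevmode
\begin{enumerate}[(i)]
\item If $|i-i'|\geq2$, then $\dist_\infty(X_{n,i},X_{n,i'})\geq g_n$.
\item For $1\leq j\leq n$, each $X_{n,i}$ lies in some $X_{j,i'}$ with $|ig_n^\kappa-i'g_j^\kappa|\leq g_j^\kappa$. Moreover, $U_n\subseteq U_j$.
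\item If $n\leq n'$, $p\in X_{n,i}$ and $p'\in X_{n',i'}$, then $|ig_n^\kappa-i'g_{n'}^\kappa|\leq C(\norm{p-p'}+g_n)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each coordinate, a link involves one interval or two neighboring intervals, and its cubes are all products of these.
The links in (i) have no common cube.
Thus in some coordinate they have no common interval, and there they are separated by a gap.
Claim (ii) follows from Lemma~\ref{lem:peano} and~\eqref{eq:mass}, because the ancestors of consecutive cubes are equal or consecutive.

For (iii), let $j$ be the largest index in $\{1,\dots,n\}$ with $g_j>\norm{p-p'}$, and let $j=0$ if there is none.
If $j\geq1$, the links of generation $j$ given by (ii) are equal or consecutive by (i), so the left-hand side is at most $3g_j^\kappa$.
For $j=0$, this bound follows from~\eqref{eq:mass}.
Finally, $g_j\leq\max\{g_n,\norm{p-p'}/\vartheta\}$.
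\end{proof}

Next, we define a curve for each $1\leq n<N$.
In every interval of generation $n$, we mark the midpoint of its left gap of length $g_{n+1}$.
Let $p_{n,i}\in Q_{n,i}$ be the point all of whose coordinates are marked.
We join $p_{n,0},\dots,p_{n,m_n}$ by segments and attach the half-lines $p_{n,0}-[0,\infty)e_s$ and $p_{n,m_n}+[0,\infty)e_s$.
All edges are parallel to coordinate axes.
Each right angle is rounded inside the ball of radius $g_{n+1}/8$ around its vertex, using a scaled copy of one fixed smooth embedded rounding.
These balls lie in the cubes.
By Lemma~\ref{lem:links}(i), the result is a smooth embedded curve $\Gamma_n\colon\RR\to\RR^s$, which we parametrize by arc length.

Choose parameters $\sigma_0<\dots<\sigma_{m_n}$ with $\norm{\Gamma_n(\sigma_i)-p_{n,i}}\leq g_{n+1}/8$.
They cut $\Gamma_n$ into pieces numbered $0,\dots,m_n+1$.
The $i$-th piece lies in $X_{n,i}$, and $d_i:=\sigma_i-\sigma_{i-1}\geq g_n$.
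At least $s-1$ coordinates of any point of $\Gamma_n$ have distance at least $\frac38g_{n+1}$ from all intervals of generation $n+1$.
On the other hand, at least $s-1$ coordinates of any point in a link of a later generation lie in these intervals.
Hence
\begin{equation}\label{eq:sep}
\dist_\infty(\Gamma_n,X_{n',i})\geq\tfrac38g_{n+1}\quad\text{if }s\geq3\text{ and }n'>n.
\end{equation}

We now prescribe values along $\Gamma_n$.
With $\varrho(\sigma):=\min_i|\sigma-\sigma_i|/g_n$, define $h_n$ by
\[
h_n(\sigma_0)=0,\qquad h_n'=g_n^{\kappa-1}\big(\chi(\varrho)+(1-\chi(\varrho))\beta\big).
\]
On the two unbounded pieces, $\beta:=e^{-\varrho}$.
On $(\sigma_{i-1},\sigma_i)$, we let $\beta$ be the constant for which $h_n$ increases by exactly $g_n^\kappa$.
The integral of $\chi(\varrho)$ over this interval is at most $g_n/2$, so the constant lies in $[g_n/(2d_i),1]$.
Consequently, $h_n$ is smooth, $h_n'>0$, $h_n(\sigma_i)=ig_n^\kappa$, and
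\begin{align}
&|h_n-ig_n^\kappa|\leq2g_n^\kappa\text{ on the $i$-th piece},\qquad|h_n^{(j)}|\leq Cg_n^{\kappa-j}\text{ for }1\leq j\leq k+1,\label{eq:h1}\\
&h_n'\geq g_n^\kappa/(2d_i)\text{ on }[\sigma_{i-1},\sigma_i],\qquad h_n'=g_n^{\kappa-1}\text{ where }\varrho\leq\tfrac18.\label{eq:h2}
\end{align}

\begin{proposition}\label{prop:F}
Let $\mathcal N:=\{N-1\}$ if $N<\infty$, and $\mathcal N:=\{1,2,\dots\}$ if $N=\infty$.
There is a function $F$ with $\norm F_\kappa\leq C$ such that for all $n\in\mathcal N$ and $1\leq j\leq k$,
\[
F\circ\Gamma_n=h_n,\qquad(\nabla F)\circ\Gamma_n=h_n'\,\Gamma_n',\qquad\norm{(D^jF)\circ\Gamma_n}\leq Cg_n^{\kappa-j}.
\]
\end{proposition}

\begin{proof}
We use Whitney's extension theorem~\cite[Chapter~VI, Theorem~4]{Ste70}.
Suppose that polynomials $P_p$ of degree at most $k$ are given for $p$ in a set $Z\subseteq\RR^s$, and that
\begin{equation}\label{eq:whitney}
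|\partial^\alpha P_p(p)|\leq M,\qquad|\partial^\alpha(P_p-P_{p'})(p)|\leq M\norm{p-p'}^{\kappa-|\alpha|}
\end{equation}
for all $p,p'\in Z$ and $|\alpha|\leq k$.
Then some $F$ with $\norm F_\kappa\leq CM$ has the Taylor polynomial $P_p$ at each $p\in Z$.
The set $Z$ need not be closed, as such data extend to its closure by continuity.

By Lemma~\ref{lem:links}(i), a ball of radius $g_n/4$ centered on $\Gamma_n$ meets at most two links of generation $n$, and these are consecutive.
In this ball, $\Gamma_n$ is therefore part of a line or of one rounded corner, whose shape is fixed after scaling by $1/g_n$.
Hence there is $0<c_1\leq3\vartheta/8$ such that on the $c_1g_n$-neighborhood of $\Gamma_n$, the parameter $\sigma(q)$ of the nearest point of $\Gamma_n$ is well defined and smooth, with $\norm{D^j\sigma}\leq Cg_n^{1-j}$ for $1\leq j\leq k+1$.
By~\eqref{eq:h1}, the function $\phi_n:=h_n\circ\sigma$ satisfies
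\begin{equation}\label{eq:phi}
\norm{D^j\phi_n}\leq Cg_n^{\kappa-j},\qquad1\leq j\leq k+1,
\end{equation}
and its gradient on $\Gamma_n$ is $h_n'\Gamma_n'$.
Let $Z$ be the union of the curves $\Gamma_n$, $n\in\mathcal N$, which are disjoint by~\eqref{eq:sep}.
For $p\in\Gamma_n$, let $P_p$ be the Taylor polynomial of $\phi_n$ of degree $k$ at $p$.

The first bound in~\eqref{eq:whitney} holds with $M=C$ by~\eqref{eq:mass}, \eqref{eq:h1} and~\eqref{eq:phi}.
For the second, let $p\in\Gamma_n$ and $p'\in\Gamma_{n'}$ with $n\leq n'$, and put $\delta:=\norm{p-p'}$.
We estimate $\partial^\alpha(P_p-P_{p'})$ at both points.
If $\delta<c_1g_n$, then $n'=n$ by~\eqref{eq:sep}, and Taylor's theorem for $\phi_n$ gives the bound
\[
Cg_n^{\kappa-k-1}\delta^{k+1-|\alpha|}\leq C\delta^{\kappa-|\alpha|}.
\]
Otherwise, $g_{n'}\leq g_n\leq\delta/c_1$.
By~\eqref{eq:phi}, each Taylor term of order $j\geq1$ of either polynomial contributes at most $Cg_n^{\kappa-j}\delta^{j-|\alpha|}\leq C\delta^{\kappa-|\alpha|}$.
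The constant terms satisfy $|\phi_n(p)-\phi_{n'}(p')|\leq C\delta^\kappa$ by~\eqref{eq:h1} and Lemma~\ref{lem:links}(iii).
\end{proof}

\section{Application to port-Hamiltonian systems}\label{sec:lower}

We return to the system~\eqref{eq:model}.
Descending a gradient line of $\HH$ requires no input, and the distance to $\MM$ during the descent is $\norm{\nabla\HH}$.
It remains to force optimal trajectories to use slow gradient lines.

We begin with $\kappa<s$.
For $N=\infty$, the curves $\Gamma_n$ offer slower and slower descents between two corners of the Cantor set.
Since $F$ may also have fast descents, we surround the sets $U_n$ by barriers.

\begin{lemma}\label{lem:barrier}
Let $s\geq3$, $s-1<\kappa<s$ and $N=\infty$, and let $V_n:=\{q\mid\dist_\infty(q,U_n)\leq g_n/4\}$.
There is $\HH\in\Liploc(\kappa)$ satisfying (H3) such that for all $n\geq1$,
\begin{enumerate}[(i)]
\item $\nabla\HH=\nabla F$ on $\Gamma_n([\sigma_0,\sigma_{m_n}])$, and $\HH-F$ is constant on $\bigcap_jU_j$,
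\item $\norm{\nabla\HH}\leq Cg_n^{\kappa-1}$ on $V_n$, and
\item every trajectory of~\eqref{eq:model} for which $q$ starts in $U_n$ and leaves $V_n$ has cost at least $g_n^\kappa/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\vartheta<\frac13$ and $\ell_n\asymp g_n$.
Every point of $V_n$ is therefore within distance $Cg_n$ of $\Gamma_n$, and Proposition~\ref{prop:F} and Taylor's theorem give
\begin{equation}\label{eq:gradF}
\norm{\nabla F}\leq Cg_n^{\kappa-1}\quad\text{on }V_n.
\end{equation}
For a bounded link $X=X^1\times\dots\times X^s$ of generation $n$, let
\[
\chi_X(q):=\prod_{\mu=1}^s\chi\big(\dist(q_\mu,X^\mu)/g_n\big).
\]
By Lemma~\ref{lem:links}(i), at most two of these functions are nonzero at any point.
Fix a smooth nonincreasing function $\Psi$ with $\Psi(t)=1-t$ for $t\leq\frac23$ and $\Psi(t)=0$ for $t\geq1$, and set $\psi_n:=\Psi(\sum_X\chi_X)$.
Then $\norm{D^j\psi_n}\leq Cg_n^{-j}$ for $j\leq k+1$, and $\psi_n=1$ outside $V_n$.
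Moreover, $\psi_n=0$ where $\dist_\infty(\cdot,U_n)\leq g_n/8$, and this set is a neighborhood of $V_{n+1}$.

We claim that
\begin{equation}\label{eq:regular}
\norm{\nabla\psi_n}\geq c/g_n\quad\text{where }\tfrac12\leq\psi_n\leq\tfrac23.
\end{equation}
At such a point $q$, we have $\sum_X\chi_X\in[\frac13,\frac12]$, so some $\chi_X$ lies in $[\frac16,\frac12]$.
Its smallest factor, say the $\mu$-th, lies in $[\frac16,2^{-1/s}]$, and hence $|\partial_\mu\chi_X(q)|\geq c/g_n$.
No other term cancels this one.
Indeed, if $\partial_\mu\chi_Y(q)\neq0$, then $q_\mu$ lies outside $Y^\mu$ and within $g_n/4$ of one of its ends.
This end is the unique nearest point to $q_\mu$ in the union of all intervals of generation $n$, so the sign of $\partial_\mu\chi_Y(q)$ does not depend on $Y$.
This proves~\eqref{eq:regular}.

Let $W:=\sum_{n\geq1}g_n^\kappa\psi_n$.
The series converges in $C^k$.
Since $k<\kappa<k+1$, the values of $D^kW$ at two points of distance $\delta$ differ by at most
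\[
C\sum_n\min\{g_n^{\kappa-k},\delta g_n^{\kappa-k-1}\}\leq C\delta^{\kappa-k}.
\]
Thus $W\in\Lip(\kappa)$.
We set $\HH:=F+\Lambda W+\HH_\circ$, where $\Lambda>0$ is chosen below and $\HH_\circ$ is smooth, constant on $[-1,1]^s\supseteq V_1$, and such that (H3) holds.

The arc in (i) lies in $U_n$ and, by~\eqref{eq:sep}, outside $V_{n+1}$.
Hence all $\nabla\psi_j$ vanish on it.
Since also $W=0$ on $\bigcap_jU_j$, we obtain (i).
On $V_n$, we have $\nabla\psi_j=0$ for $j<n$, which together with~\eqref{eq:gradF} gives (ii).

The set in~\eqref{eq:regular} is contained in $V_n\setminus V_{n+1}$, so there $\nabla W=v:=g_n^\kappa\nabla\psi_n$.
By~\eqref{eq:gradF} and~\eqref{eq:regular}, we can choose $\Lambda$ independently of $n$ such that $v\tp\nabla\HH\geq\norm v^2$ on this set.
While a trajectory is in this set, we have
\[
\ddt g_n^\kappa\psi_n(q)=v\tp(2u-\nabla\HH)\leq2\norm v\norm u-\norm v^2\leq\norm u^2.
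\]
In (iii), the value $\psi_n(q)$ has to rise from $\frac12$ to $\frac23$, and integration finishes the proof.
\end{proof}

\begin{theorem}[the dissipation bound is attained]\label{thm:whitney}
Let $2\leq\kappa<s$.
There are a Hamiltonian $\HH\in\Liploc(\kappa)\cap C^{s-1}$ satisfying (H3), critical points $q^0,q^1$ of $\HH$ and constants $c,C>0$ such that for all sufficiently large $T$, every optimal trajectory of~\eqref{eq:ocp} for the system~\eqref{eq:model} satisfies
\[
\max_{t\in[0,T]}\dist(x^*(t),\MM)\leq CT^{-1/2}\qquad\text{and}\qquad\tau(cT^{-1/2};x^*)\geq cT.
\]
In particular, $\tau_K(\eps)\asymp\eps^{-2}$ as $\eps\to0$ for $K=\{q^0,q^1\}$.
\end{theorem}

\begin{proof}
After increasing $\kappa$, we may assume $2\leq s-1<\kappa<s$.
Take $\HH$ from Lemma~\ref{lem:barrier}, $q^0:=(\frac23,\dots,\frac23)$ and $q^1:=0$.
Both points lie in all $U_n$ and are critical by Lemma~\ref{lem:barrier}(ii).
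They are the limits of $\Gamma_n(\sigma_{m_n})$ and $\Gamma_n(\sigma_0)$, so
\begin{equation}\label{eq:drop}
\HH(q^0)-\HH(q^1)=\lim_{n\to\infty}m_ng_n^\kappa=b^\kappa>0.
\end{equation}

For each $n$, consider the following trajectory.
It moves linearly from $q^0$ to $\Gamma_n(\sigma_{m_n})$ in time $g_n^{2-\kappa}$, follows $\Gamma_n$ down to $\Gamma_n(\sigma_0)$ with $u=0$, moves linearly to $q^1$ in time $g_n^{2-\kappa}$, and rests there.
The linear parts lie in cubes of generation $n$.
On them, $\norm u\leq Cg_n^{\kappa-1}$, so the total cost is at most $C_1g_n^\kappa$.

By~\eqref{eq:h2}, the descent along $\Gamma_n$ takes time at most $2g_n^{-\kappa}\sum_id_i^2$.
If $j$ is the first generation in which $Q_{n,i-1}$ and $Q_{n,i}$ have different ancestors, then $d_i\leq\ell_{j-1}+Cg_n\leq Cg_j$.
For given $j$, this happens for fewer than $3^{sj}=b^\kappa g_j^{-\kappa}$ indices $i$.
As $\kappa>2$, we obtain
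\[
\sum_id_i^2\leq C\sum_{j=1}^ng_j^{2-\kappa}\leq Cg_n^{2-\kappa}.
\]
The trajectory is thus feasible whenever $T\geq T_n:=C_2g_n^{2-2\kappa}$.
The constants $C_1$ and $C_2$ do not depend on $n$.

Fix an integer $\nu\geq1$ with $\vartheta^{-\nu\kappa}>6C_1$, and let $T_n\leq T\leq T_{n+1}$ with $n>\nu$.
The optimal cost is at most $C_1g_n^\kappa<g_{n-\nu}^\kappa/6$.
By Lemma~\ref{lem:barrier}, every optimal curve stays in $V_{n-\nu}$ and satisfies
\[
\norm{\nabla\HH(q^*(t))}\leq Cg_{n-\nu}^{\kappa-1}\leq CT^{-1/2}\quad\text{for all }t\in[0,T].
\]
Since $\HH\in C^2$, the Euler--Lagrange equation for~\eqref{eq:power} shows that $\norm{\dot q^*}^2-\norm{\nabla\HH(q^*)}^2$ is constant.
By Lemma~\ref{lem:basic}(ii), this constant is at most $C/T$.
Hence $w^*=\frac12(\dot q^*-\nabla\HH(q^*))$ satisfies $\norm{w^*}^2\leq C_3/T$, which is the first claim.

Finally, the cost is nonnegative, so~\eqref{eq:balance} and~\eqref{eq:drop} give, for $\eps^2=b^\kappa/(2T)$,
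\[
b^\kappa\leq\int_0^T\norm{w^*}^2\dt\leq\frac{b^\kappa}2+\frac{C_3}T\,\tau(\eps;x^*).
\]
This is the second claim.
Together with Lemma~\ref{lem:basic}(ii), it yields $\tau_K(\eps)\asymp\eps^{-2}$.
\end{proof}

For $\kappa\geq s$, only finite depths are available.
We chain infinitely many of the resulting curves into a single gradient line.
Define
\[
\varphi(\eps):=\eps^{-\gamma}\quad\text{if }\kappa>s,\qquad\varphi(\eps):=\eps^{-2}|\log\eps|^{-s}\quad\text{if }\kappa=s.
\]

\begin{theorem}[the improved exponent is optimal]\label{thm:lower}
Let $\kappa\geq\max\{2,s\}$ and let $\omega$ be a positive function with $\omega(\eps)\to0$ as $\eps\to0$.
There are $\HH\in\Liploc(\kappa)$ satisfying (H3), a critical point $q^0$, a point $q^1$ and a sequence $\eps_j\to0$ with the following property.
For each $j$ and all sufficiently large $T$, every optimal trajectory of~\eqref{eq:ocp} for the system~\eqref{eq:model} satisfies
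\[
\tau(\eps_j;x^*)\geq\omega(\eps_j)\,\varphi(\eps_j).
\]
\end{theorem}

\begin{proof}
We first consider a single finite depth $N$.
Let $n=N-1$, let $F$ be given by Proposition~\ref{prop:F}, and put $a:=g_n^{\kappa-1}$.
By~\eqref{eq:h2} and~\eqref{eq:mass}, the gradient flow along $\Gamma_n([\sigma_0,\sigma_{m_n}])$ has $\norm{\nabla F}=a$ for a time of at least
\begin{equation}\label{eq:time}
\frac{m_ng_n}{4a}\geq\tfrac183^{sn}g_n^{2-\kappa}=\tfrac18b^\kappa a^{-2}\geq c\,\varphi(a).
\end{equation}
For the last step, note that if $\kappa>s$, then $b\asymp(3\vartheta)^{-N}$ and $g_n\asymp3^{-n}$, so $3^{sn}g_n^{2-\kappa}\asymp g_n^{2-\kappa-s}=a^{-\gamma}$.
If $\kappa=s$, then $b=1/N$ and $|\log a|\asymp N$.
In both cases, $a\to0$ as $N\to\infty$.

Let $h^\pm:=h_n(\pm\infty)$.
We keep $F$ for $-1\leq q_s\leq2$ and replace it by
\[
h^-+\chi(-1-q_s)(F-h^-)~\text{ for }q_s\leq-1,\qquad h^++\chi(q_s-2)(F-h^+)~\text{ for }q_s\geq2.
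\]
The new function $F^N$ satisfies $\norm{F^N}_\kappa\leq C$, and its gradient vanishes unless $-\frac54<q_s<\frac94$.
The curve $\Gamma_n$ is vertical where $q_s\notin[0,1]$.
Therefore $\nabla F^N$ is still a nonnegative multiple of $\Gamma_n'$ along all of $\Gamma_n$.
It is a positive multiple on the arc $\Gamma^N:=\Gamma_n\cap\{-1\leq q_s\leq2\}$.

Given depths $N_1,N_2,\dots$, set $\delta_j:=2^{-j}$ and
\[
F_j(q):=\delta_j^{\kappa+1}F^{N_j}\big((q-z_j)/\delta_j\big).
\]
Here $z_1=0$, and $z_{j+1}$ is chosen such that the arc $z_{j+1}+\delta_{j+1}\Gamma^{N_{j+1}}$ starts at the upper end of $z_j+\delta_j\Gamma^{N_j}$.
These arcs form a bounded smooth curve $\Gamma$, which starts at a point $q^1$ and converges to a point $q^0$.
Since $\norm{F_j}_\kappa\leq C\delta_j$, we may define $\HH:=\sum_jF_j+\HH_\circ$, where $\HH_\circ$ is smooth, constant near the closure of $\Gamma$, and such that (H3) holds.

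The horizontal slab that supports $\nabla F_j$ extends by $\delta_j/4$ beyond the $j$-th arc.
It thus meets the other arcs only in vertical parts that lie on the half-lines of the $j$-th scaled curve, and it does not contain $q^0$.
Hence $\nabla\HH$ is a positive multiple of the tangent along $\Gamma$, and $\nabla\HH(q^0)=0$.
Let $\bar q\colon(-\infty,0]\to\RR^s$ solve $\dot q=-\nabla\HH(q)$ with $\bar q(0)=q^1$.
Then $\bar q$ runs through all of $\Gamma$ and tends to $q^0$ as $t\to-\infty$.

Let $a_j$ be the value of $a$ at depth $N_j$, and put $\eps_j:=\delta_j^\kappa a_j/2$.
On the part of the $j$-th arc used in~\eqref{eq:time}, we have $\nabla\HH=\nabla F_j$.
By scaling, $\norm{\nabla\HH(\bar q)}=2\eps_j$ on a bounded set of times of measure at least
\[
c\,\delta_j^{1-\kappa}\varphi(a_j)\geq c_j\varphi(\eps_j),
\]
where $c_j>0$ does not depend on the depths.
We choose $N_j$ so large that $\omega(\eps_j)\leq c_j/2$.

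It remains to compare optimal trajectories with $\bar q$.
Moving linearly from $q^0$ to $\bar q(1-T)$ in time $1$ and then following $\bar q$ costs at most $C\norm{\bar q(1-T)-q^0}^2$.
Therefore $\norm{u^*}_{L^2}\to0$ as $T\to\infty$, uniformly over all optimal controls.
Optimal curves stay in $\Omega$ and solve $\dot q^*=-\nabla\HH(q^*)+2u^*$ with $q^*(T)=q^1$.
By Gronwall's lemma, $q^*(T+\cdot)\to\bar q$ uniformly on bounded intervals.
Consequently, $w^*(T+\cdot)\to-\nabla\HH(\bar q)$ in $L^2$, and hence in measure, on bounded intervals.
This gives $\tau(\eps_j;x^*)\geq\frac12c_j\varphi(\eps_j)$ for all large $T$.
\end{proof}

Combining the upper and lower bounds, we arrive at the following result.

\begin{corollary}\label{cor:main}
Fix $s\geq1$ and consider the systems that satisfy Assumption~\ref{as:main}.
\begin{enumerate}[(i)]
\item Let $l\geq2$ be an integer. The estimate $\tau_K(\eps)=o(\eps^{-2})$ holds for all such systems with $\HH\in C^l$ and all compact $K$ if and only if $l\geq s$.
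\item Let $\kappa\geq2$. The estimate $\tau(\eps;x^*)=O(\eps^{-\gamma'})$ holds uniformly in $T$ for all such systems with $\HH\in\Liploc(\kappa)$ and all endpoints of which one is critical if and only if $\gamma'\geq\gamma(s,\kappa)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim (i) follows from Theorems~\ref{thm:sard} and~\ref{thm:whitney}.
Claim (ii) follows from Theorems~\ref{thm:upper}, \ref{thm:whitney} and~\ref{thm:lower}, the last with $\omega(\eps)=1/|\log\eps|$.
\end{proof}

\section{Two examples}\label{sec:examples}

Our first example shows that the term $r^2\eps^{-2}$ in Theorem~\ref{thm:upper} cannot be dropped, and that no rate can be added to Theorem~\ref{thm:sard}.

\begin{example}\label{ex:wait}
Consider~\eqref{eq:model} with $s=1$, and let $\omega(\eps)\to0$ as $\eps\to0$.
Choose closed intervals $I_j$ centered at $2^{-j}$ and smooth functions $\zeta_j$ with disjoint supports in $(0,1)$ and $\zeta_j=1$ on $I_j$.
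Let $\phi$ be smooth with $\phi(2^{-j})=0$, $\phi>0$ elsewhere on $I_j$, and $\phi(q)=q$ for $|q|\geq2$.
Define $\HH\geq0$ by $\HH'=\phi+\sum_ja_j\zeta_j$.
If the numbers $a_j>0$ are small enough, then $\HH\in C^\infty$.

Take $q^0=q^1=2^{-j}$.
By~\eqref{eq:power}, a curve that stays in $I_j$ costs at least $a_j^2T/4$, with equality for the constant curve.
A curve that leaves $I_j$ costs at least $\frac12\int|\HH'(q)\dot q|\dt\geq c_j$, where $c_j>0$ depends only on $\phi$ and $I_j$.
For $T=c_ja_j^{-2}$, the constant curve is therefore optimal, and it has $|w|=a_j/2$.
With $\eps_j:=a_j/4$ and $K=[0,1]$, we obtain
\[
\tau_K(\eps_j)\geq\tfrac1{16}c_j\eps_j^{-2}\geq\omega(\eps_j)\,\eps_j^{-2},
\]
provided that $a_j$ is small enough.
For $s\geq2$, we add $\frac12(q_2^2+\dots+q_s^2)$ to $\HH$.
\end{example}

The second example lies outside our class.
It shows that without a condition such as (H1), even polynomial data give no improvement.

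\begin{example}\label{ex:degenerate}
In~\eqref{eq:ph}, take $s=1$, $\HH=q^2/2$, $B_1=0$ and $B_2=1$, and let $J_{12}=w-w^3$ depend on $w$.
Then $\dot q=w^2-w^4$ and $u=w+(w-w^3)q$.
Every value of $q$ can be reached from every other one, but the linearization at points of $\MM$ is not controllable.
Let $q^0=0$, $q^1=1$ and $T\geq4$.
By Jensen's inequality, $\Delta:=\int_0^Tw^2\dt$ satisfies $1\leq\Delta-\Delta^2/T$, with equality exactly if $|w|$ is constant.
The minimal $\Delta$ is thus the smaller root of $\Delta-\Delta^2/T=1$, which lies in $(1,2]$.
Optimal trajectories have the constant distance $(\Delta/T)^{1/2}$ from $\MM$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have studied the exit time in the manifold turnpike property of fully actuated, gradient-like port-Hamiltonian descriptor systems.
The bound $O(\eps^{-2})$ that results from dissipativity is attained below the Morse--Sard threshold, even for transitions between two fixed equilibria.
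For transitions from or to a critical point, the optimal exponent is~\eqref{eq:gamma}.

Two questions remain open.
For $\kappa\neq s$, our results show that $\eps^{-\gamma}$ cannot be replaced by any function of smaller order.
For $\kappa=s$, they determine the exponent but leave a gap of a factor $|\log\eps|^s$.
Further, we do not know whether smoothness improves the exit time without (H2).
In that case, the dynamics on $\MM$ may be recurrent, and the question appears to be related to the problem on Ma\~n\'e Lagrangians discussed in~\cite{FatFR09}.

\end{document}
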